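# A Local Folk Theorem without Individual Rationality for Regularized Policy Gradient in Generic Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which outcomes independent policy gradient learners can sustain in a repeated game, when policies depend on the last $m$ action profiles and episodes start from an i.i.d. random history. Existing folk theorems for gradient learners rely on strict equilibria and stop at the pure minmax payoffs. We show that learning has no such floor. Consider a finite stage game with at least two players, at least two actions each, and a full-dimensional set of feasible payoffs. If recall is long enough, and the players are patient enough for that recall, then *every* distribution of action profiles can be approximately sustained: from an open set of initial scores, with high probability, play stays close to it in every episode. This holds for all continuous strictly convex regularizers, under standard conditions on noise and step sizes, and for natural policy gradient as well. A learner can thus be held forever below the payoff that a memoryless strategy guarantees, by opponents who run the same algorithm. The selected state-action set then contains no Nash policy. The proof rests on a selection criterion in which incentives need only hold on average over a cycle of the dynamics. For REINFORCE with positive rewards, each of these outcomes has positive probability from every initialization.

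## 1 Introduction

Repeated games are the simplest stochastic games [18] in which the future disciplines the present. When the players condition on the last few action profiles, these profiles form a state, and any multi-agent reinforcement learning method can be applied. This is the standard model of algorithmic collusion [7], and its basic problem is to find which payoffs the learners can sustain.

For rational players, the answer is the folk theorem [12], which has a counterpart under bounded recall [3]. It involves two constraints: payoffs must be *feasible*, and they must be *individually rational*. Some form of the second constraint looks as if it should survive any reasonable learning process, since each player can obtain its security level by repeating one mixed action. In one-shot games it does survive. Regularized learning has no regret there, and no deviation is profitable at every point of its limit set [6].

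The known selection results for dynamic games are consistent with this intuition. Giannou et al. [14] proved that policy gradient converges locally to strict Nash policies. Closest to our work, Ashkenazi-Golan et al. [2] obtained a folk theorem for $Q$-learning and $q$-replicator dynamics, in which every feasible payoff strictly above the *pure* minmax payoffs is approximately learned from an open set of initial conditions. Abbadi, Laraki and Mertikopoulos [1] replaced points by state-action sets and showed that regularized policy gradient selects their *Q-club* sets, each of which still contains a Nash policy.

Much less is known about what else learning can select. No-regret learning is hard in worst-case Markov games [11, 17], but this does not describe the behavior of a given method in, say, the prisoner's dilemma. D'Andrea and Light [10] showed that learners with no regret at each state approach a set of generalized coarse correlated equilibria. They attain each such equilibrium with learners designed for the purpose, which leaves open what the standard methods attain. We therefore ask:

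*Is individual rationality a constraint on policy gradient learning at all?*
*Which outcomes can the selected state-action sets enforce?*

Our contributions are the following.

1. We prove that feasibility is the only constraint (Theorem 1). In a full-dimensional game with long recall, patient players and a random initial history, every distribution of play is approximately sustained from an open set of initial scores.
2. We deduce that, in almost every stage game, any given player can be held below its security level in every episode, and so have linear regret in self-play (Corollary 1).
3. We show that, under REINFORCE with positive rewards, each of these outcomes has positive probability from any initialization (Corollary 2).
4. We introduce *cyclically enforced* state-action sets, which include Q-club sets, and we prove that they are selected in every finite stochastic game (Theorem 2).

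To our knowledge, this is the first folk theorem for a standard learning method that has no lower bound on individual payoffs. We use the learning model of [1]. That of [2] differs in its update rules, and in starting each episode from the empty history.

Several ingredients have earlier sources. Player-specific punishments come from [12], and signaling the phase of play through actions comes from the bounded recall literature [3]. Best-response cycles of geometrically growing length go back to Shapley [19] and Jordan [15], and they are related to exponential weights in [5, 13]. Our passage to a differential inclusion is in the spirit of [4], the noise is controlled as in [1], and the use of local maxima as landmarks in a string is borrowed from symmetry breaking [9].

## 2 Preliminaries

**The stage game.** There are $N\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements and a payoff function $u_i\colon\mathcal A\to[-1,1]$, where $\mathcal A=\prod_i\mathcal A_i$. We extend $u=(u_i)_i$ linearly to $\Delta(\mathcal A)$, and we make the classical assumption of [12], which holds for almost every game:

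$$\text{the feasible set } u(\Delta(\mathcal A)) \text{ has nonempty interior in } \mathbb R^N. \tag{FD}$$

The *security level* of player $i$ is $\underline u_i=\max_{x_i\in\Delta(\mathcal A_i)}\min_{a_{-i}}u_i(x_i,a_{-i})$. It is at most the mixed minmax payoff, which is at most the pure one.

**The repeated game.** Given a recall $m$ and a stopping probability $\zeta\in(0,1)$, the stochastic game $\mathcal G(m,\zeta)$ has state space $\mathcal S=\mathcal A^m$. Playing $a$ at $s$ yields the rewards $u(a)$. The episode then stops with probability $\zeta$. Otherwise, it moves to the state $s\cdot a$ obtained by appending $a$ and deleting the oldest profile. The initial state has law $\rho=\nu^{\otimes m}$, where $\nu\in\Delta(\mathcal A)$ is a fixed distribution with full support, such as the uniform one. The reachability condition of [1] thus holds.

**Policies and values.** The policy space is $\Pi=\prod_i\Delta(\mathcal A_i)^{\mathcal S}$, and the score space is $\mathcal Y=\prod_i\mathbb R^{\mathcal S\times\mathcal A_i}$. Taking probabilities along the unstopped play, we set

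$$V_{i,s}(\pi)=\sum_{t\ge0}(1-\zeta)^t\,\mathbb E^\pi_s[u_i(a_t)],\qquad d^\pi_\rho(s)=\sum_{t\ge0}(1-\zeta)^t\,\mathbb P^\pi_\rho(s_t=s).$$

The $Q$-value $Q_i^\pi(s,\alpha)$ is the expectation of $u_i(a)+(1-\zeta)V_{i,s\cdot a}(\pi)$ when $a_i=\alpha$ and $a_{-i}\sim\pi_{-i}(\cdot\mid s)$. The *distribution of play* and the *normalized payoff* are

$$\mu^\pi(a)=\zeta\sum_{t\ge0}(1-\zeta)^t\,\mathbb P^\pi_\rho(a_t=a)\quad\text{and}\quad \bar V(\pi)=u(\mu^\pi).$$

**State-action sets.** A state-action set $\mathcal B$ specifies a nonempty set $\mathcal B_i(s)\subseteq\mathcal A_i$ of *allowed* actions for each player and state. The other actions are *excluded*, and $\operatorname{span}(\mathcal B)$ is the set of policies that use only allowed actions. Following [1], $\mathcal B$ is *Q-club* if, throughout its span, each allowed action has a larger $Q$-value than each excluded action of the same player at the same state.

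## 3 Regularized policy gradient learning

**The template.** Each player has a continuous and strictly convex regularizer $h_i$ on its policy space. With $h=\sum_ih_i$ and $\psi(y)=\arg\max_{\pi\in\Pi}\{\langle y,\pi\rangle-h(\pi)\}$, learning follows the recursion

$$Y_{n+1}=Y_n+\gamma_n\widehat v_n,\qquad \pi_n=\psi(Y_n). \tag{RPG}$$

The signal $\widehat v_n$ estimates the field

$$v^s_{i\alpha}(\pi)=\omega^\pi(s)\,Q_i^\pi(s,\alpha),\qquad\text{where either } \omega^\pi=d^\pi_\rho \text{ or } \omega^\pi\equiv1. \tag{1}$$

The first choice is the policy gradient field used in [1]. The second gives natural policy gradient [16] when the regularizer is entropic. Unless we say otherwise, our results hold for both.

**The signal.** We write $\widehat v_n=v(\pi_n)+U_n+b_n$. Relative to a filtration $(\mathcal F_n)$, the score $Y_n$ and the bias $b_n$ are $\mathcal F_n$-measurable, and

$$\|b_n\|_\infty\le B_n,\qquad \mathbb E[U_n\mid\mathcal F_n]=0,\qquad \mathbb E[\|U_n\|_\infty^2\mid\mathcal F_n]\le\sigma_n^2.$$

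The sequences $\gamma_n>0$, $B_n$ and $\sigma_n$ are deterministic, and $\Gamma_n=\sum_{k\le n}\gamma_k$.

**Assumption 1.** The step sizes are bounded, $\Gamma_n\to\infty$, $B_n\to0$, and $\sum_n\gamma_n^2\sigma_n^2/\Gamma_n^2<\infty$.

This is implied by Assumption 2 of [1]. In particular, it allows constant step sizes of any magnitude with noise of bounded variance.

**Example 1** (REINFORCE)**.** Let $\widehat\pi_n$ mix $\pi_n$ with the uniform policy, the latter having weight $\varepsilon_n$. Sample one episode under $\widehat\pi_n$, and set

$$\widehat v^s_{i\alpha,n}=\sum_{t}\frac{\mathbf 1\{s_t=s,\ a_{i,t}=\alpha\}}{\widehat\pi_{i,n}(\alpha\mid s)}\sum_{t'\ge t}u_i(a_{t'}), \tag{2}$$

where the sums run over the episode. For the policy gradient field, $B_n=\mathcal O(\varepsilon_n)$ and $\sigma_n^2=\mathcal O(1/\varepsilon_n)$ by [1, Proposition E.2]. We take $\gamma_n=\gamma n^{-\ell_\gamma}$ with $\ell_\gamma\in[0,1]$, and $\varepsilon_n\asymp n^{-\ell_\varepsilon}$ with $\ell_\varepsilon\in(0,1)$, so that Assumption 1 holds. ✦

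## 4 From equilibrium to cyclic enforcement

### 4.1 Selection of state-action sets

We use the notion of selection from an open domain of scores that appears in [1, Theorem 3].

**Definition 1.** A state-action set $\mathcal B$ is *selectable* if the following holds for every regularizer, all sequences satisfying Assumption 1, and every $\eta\in(0,1)$. There is an open unbounded set $\mathcal D\subseteq\mathcal Y$ such that, for every $Y_1\in\mathcal D$, with probability at least $1-\eta$, the distance $\operatorname{dist}_1(\pi_n,\operatorname{span}(\mathcal B))$ never exceeds $\eta$ and tends to zero.

### 4.2 The folk theorem

**Theorem 1.** *Assume (FD) and fix $\varepsilon>0$. There exist $m_0$ and, for each $m\ge m_0$, a threshold $\zeta_0(m)>0$ with the following property. For all $m\ge m_0$, $\zeta<\zeta_0(m)$ and $\mu\in\Delta(\mathcal A)$, the game $\mathcal G(m,\zeta)$ has a selectable state-action set $\mathcal B$ on whose span $\|\mu^\pi-\mu\|_1\le\varepsilon/2$.*

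*In particular, for every instance of (RPG) satisfying Assumption 1 and every $\eta\in(0,1)$, there is an open unbounded set of initial scores from which, with probability at least $1-\eta$,*

$$\|\mu^{\pi_n}-\mu\|_1\le\varepsilon\quad\text{and}\quad\|\bar V(\pi_n)-u(\mu)\|_\infty\le\varepsilon \tag{3}$$

*in every episode $n\ge1$.*

Every normalized payoff is feasible, so the set of payoffs reached by Theorem 1 cannot be enlarged. For targets that are not individually rational, the theorem has the following consequence.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\epsilon_0:=\underline u_i-u_i(\mu)-\varepsilon>0$. Then $\operatorname{span}(\mathcal B)$ contains neither a Nash policy nor the span of a Q-club set. Moreover, whenever (3) holds, one fixed memoryless policy would earn player $i$ at least $\epsilon_0$ more than $\pi_{i,n}$ does against $\pi_{-i,n}$.*

Such a target exists for small $\varepsilon$ as soon as $u_i$ is minimized at a single profile, hence in almost every game. In the prisoner's dilemma, one may take $\mu$ concentrated on $(C,D)$. Player 1 then cooperates against a defector almost all the time, forever, although both players run the same algorithm.

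With feedback from trajectories, no choice of initialization rules these outcomes out.

**Corollary 2.** *In the setting of Theorem 1, suppose that all payoffs are positive and that the players use the method of Example 1. Then, from every $Y_1\in\mathcal Y$, with positive probability, (3) holds for all $n\ge2$.*

### 4.3 Cyclically enforced sets

A Q-club set deters each deviation at every policy of its span, which is why it contains a Nash policy. Scores, however, are sums over past episodes, so it should suffice to deter each deviation on average.

To make this precise, let $\operatorname{Gr}(y)=\arg\max_{\pi\in\Pi}\langle y,\pi\rangle$ be the set of *greedy* policies at $y$. A *greedy trajectory* is a Lipschitz curve $y\colon[1,\infty)\to\mathcal Y$ such that, for almost every $t$,

$$\dot y(t)\in F(y(t)):=\operatorname{conv}\{v(\pi):\pi\in\operatorname{Gr}(y(t))\}. \tag{4}$$

These curves describe (RPG) at large scores, whatever the regularizer. If $\mathcal B$ excludes at least one action, let $\operatorname{gap}(y)$ be the minimum of $y^s_{i\beta}-y^s_{i\alpha}$ over all players $i$, states $s$, allowed actions $\beta$ and excluded actions $\alpha$.

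**Definition 2.** The set $\mathcal B$ is *cyclically enforced* if there is a compact set $K\subseteq\mathcal Y$ with nonempty interior such that every greedy trajectory with $y(1)\in K$ admits a time $t^*>1$ with

$$\operatorname{gap}(y(t))>0\ \text{ on }[1,t^*]\qquad\text{and}\qquad y(t^*)/t^*\in\operatorname{int}K.$$

Every Q-club set that excludes an action is cyclically enforced, with $K=\{y:\operatorname{gap}(y)\ge\delta,\ \|y\|_\infty\le1/\delta\}$ and $\delta$ small. The next result uses only the continuity of $v$, so it holds in all finite stochastic games with random stopping.

**Theorem 2.** *Every cyclically enforced set is selectable. One may take $\mathcal D=\bigcup_{T\ge T_0}T\operatorname{int}K$ for a sufficiently large $T_0$.*

### 4.4 Enforcing an arbitrary outcome

The main work is the following construction.

**Proposition 1.** *Under the assumptions and quantifiers of Theorem 1, there is a cyclically enforced set $\mathcal B$ on whose span $\|\mu^\pi-\mu\|_1\le\varepsilon/2$.*

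We outline the proof, which is given in Appendices C–E. Prescribed play consists of long blocks with frequencies close to $\mu$, and small differences between blocks act as transfers. When player $i$ deviates, another player, called its *dealer*, picks a label $0$ or $1$. Everyone then pays a *toll*, and player $i$ pays a *fine*. Finally, play reaches a switch attached to the label, which awards player $i$ a very large *prize* if it is open. The dealer always picks a label whose switch is closed, so deviating never brings the prize.

Once the toll is paid, nobody wants to pay it again. Before that, the other players comply to avoid being fined. The difficulty is that player $i$ has nothing left to lose at this point, and this is where individual rationality enters the classical proof.

Some episodes, however, start from a history that carries the other label, whose switch is open. In those episodes compliance does bring the prize, and player $i$ builds up a large score in favor of complying at such histories. Later that switch closes, the dealer changes label, and the other switch opens. Player $i$ is thus always sent to histories where it has been trained to comply, while it is being trained at the others.

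Nobody operates this scheme from outside. Each switch is a state at which one player has two allowed actions and follows its own gradient. Five further switches form an oscillator, which makes the dealer want to take the above steps in the right order.

## 5 Concluding remarks

Policy gradient compares actions one state at a time and sums these comparisons over episodes. We have shown that this does not secure individual rationality, even when the state has no effect on rewards. In the regime of Theorem 1, any nontrivial guarantee on learned payoffs must therefore use the initialization or modify the algorithm.

The result has limits. It is local in score space, as is [1, Theorem 3], and it does not assert asymptotic stability in policy space. The recall that we need is very large, and we give no useful lower bound on the probability in Corollary 2. The proof uses perfect monitoring, random initial histories, and scores that never forget. Condition (FD) excludes zero-sum and common-interest games. It would be interesting to know the shortest recall at which individual rationality fails, and whether a learner can be held below the value of a repeated zero-sum game.

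## A General roadmap

Appendix B proves Theorem 2. Appendix C defines the switches as a finite graph with transfers, and Appendix D realizes this graph in the repeated game. Appendix E follows a greedy trajectory through one cycle and completes the proofs.

The parameters are chosen in the following order.

1. A word $w$ approximating $\mu$ is fixed. It determines a constant $c>0$, which controls the weights $\omega^\pi$ (Lemma D.4).
2. A scale $r$ for the transfers is taken large in terms of $c$.
3. The recall $m$ is taken large in terms of $r$.
4. The stopping probability $\zeta$ is taken small in terms of $m$.

The constant $c$ does not depend on the last three choices. In Appendices C and E, the constants implicit in $\mathcal O(\cdot)$ and $\asymp$ depend only on $c$ and $N$. The relation $\asymp$ is used only between positive quantities.

## B Greedy trajectories and selection

*Proof of Theorem 2.* Let $\bar\gamma=\sup_n\gamma_n$, $M_v=\max_\pi\|v(\pi)\|_\infty$ and $\operatorname{osc}h=\max h-\min h$. Given $T>0$, put $t_n=T+\Gamma_{n-1}$. We call a deterministic sequence $(Y_n)$ *$(T,\delta)$-accurate* if, for all $n$,

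$$\Big\|Y_n-Y_1-\sum_{k<n}\gamma_kv(\psi(Y_k))\Big\|_\infty\le\delta t_n.$$

*Step 1: Return to $K$.* We claim that some $\delta>0$ has the following property. If $T\ge1/\delta$, the sequence is $(T,\delta)$-accurate, and $Y_n/t_n\in K$, then there is $n'>n$ such that

$$Y_{n'}/t_{n'}\in K\qquad\text{and}\qquad\operatorname{gap}(Y_k)\ge\delta t_k\ \text{ for }n\le k\le n'. \tag{B.1}$$

Suppose not, and take counterexamples along a sequence $\delta\to0$. For each of them, define $y^\delta$ on $[1,\infty)$ by $y^\delta(t)=Y_k/t_n$ for $t\in[t_k/t_n,t_{k+1}/t_n)$, and let

$$x^\delta(t)=y^\delta(1)+\int_1^tv\big(\psi(t_ny^\delta(t'))\big)\,dt'.$$

The curves $x^\delta$ are $M_v$-Lipschitz and start in $K$. Accuracy gives $\|x^\delta(t)-y^\delta(t)\|_\infty\le2\delta t+M_v\bar\gamma\delta$. By the Arzelà–Ascoli theorem, along a subsequence, both curves converge locally uniformly to a Lipschitz curve $y$ with $y(1)\in K$.

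The definition of $\psi$ gives $\langle y',\psi(\theta y')\rangle\ge\max_\pi\langle y',\pi\rangle-\operatorname{osc}h/\theta$. Hence every limit point of $\psi(\theta y')$, as $\theta\to\infty$ and $y'\to y(t)$, lies in $\operatorname{Gr}(y(t))$. Fix $t$ and $\epsilon>0$. Since $t_n\ge1/\delta$, the integrand above is within $\epsilon$ of $F(y(t))$ on a fixed neighborhood of $t$, for all small $\delta$. As $F(y(t))$ is convex and compact, the difference quotients of $y$ on that neighborhood are also within $\epsilon$ of it. Thus $y$ satisfies (4) wherever it is differentiable.

Take $t^*$ from Definition 2, and define $n'$ by $t^*\in[t_{n'}/t_n,t_{n'+1}/t_n)$. Then $n'>n$ for small $\delta$, and $Y_{n'}/t_{n'}\to y(t^*)/t^*\in\operatorname{int}K$. Since $\operatorname{gap}$ is continuous and positively homogeneous, the ratios $\operatorname{gap}(Y_k)/t_k$ with $n\le k\le n'$ are bounded below by a positive constant for small $\delta$. So (B.1) holds, a contradiction.

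*Step 2: Accuracy.* Fix this $\delta$. As $B_n\to0$, we have $\sum_{k<n}\gamma_kB_k\le\delta t_n/2$ for all $n$ once $T$ is large.

For the noise, we use the Hájek–Rényi inequality [8]. It states that a square-integrable martingale with $X_0=0$ satisfies
$$\mathbb P\Big(\sup_{k\ge1}|X_k|/a_k>x\Big)\le x^{-2}\sum_{k\ge1}\mathbb E[(X_k-X_{k-1})^2]/a_k^2$$
for every positive nondecreasing deterministic sequence $(a_k)$. Applied to each coordinate, it gives

$$\mathbb P\Big(\exists n:\Big\|\sum_{k<n}\gamma_kU_k\Big\|_\infty>\frac{\delta t_n}2\Big)\le\frac{4\dim\mathcal Y}{\delta^2}\sum_{k\ge1}\frac{\gamma_k^2\sigma_k^2}{(T+\Gamma_k)^2}.$$

The right side vanishes as $T\to\infty$, by dominated convergence. Hence there is $T_0\ge1/\delta$ such that, for each $T\ge T_0$, the iterates are $(T,\delta)$-accurate with probability at least $1-\eta$.

*Step 3: Selection.* Let $Y_1\in T\operatorname{int}K$ with $T\ge T_0$. On the event of Step 2, iterating (B.1) gives $\operatorname{gap}(Y_n)\ge\delta t_n$ for all $n$. Moving the mass that $\pi_n$ puts on excluded actions to allowed ones raises $\langle Y_n,\cdot\rangle$ by at least $\delta t_n$ times that mass. By the optimality of $\pi_n$, this increase is at most $\operatorname{osc}h$. Therefore

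$$\operatorname{dist}_1(\pi_n,\operatorname{span}(\mathcal B))\le\frac{2\operatorname{osc}h}{\delta\,(T+\Gamma_{n-1})}.$$

This bound tends to zero, and it is at most $\eta$ if $T_0$ is large enough. ∎

## C The switches

A *switch* has an owner and two branches, numbered $0$ and $1$. Each branch carries a transfer in $\mathbb R^N$ and leads to a switch or to the terminal vertex $\mathsf R$. The *clock* consists of the five switches below. The pairs are the transfers to players 1 and 2, and all other players receive zero.

| Switch | Owner | Branch 0 | Branch 1 |
|---|---|---|---|
| $\mathsf C_1$ | 1 | $(0,0)$, to $\mathsf R$ | $(-1,-r^2)$, to $\mathsf C_4$ |
| $\mathsf C_2$ | 2 | $(0,0)$, to $\mathsf R$ | $(-3,1)$, to $\mathsf C_1$ |
| $\mathsf C_3$ | 1 | $(0,0)$, to $\mathsf R$ | $(1,-r^2)$, to $\mathsf C_2$ |
| $\mathsf C_4$ | 2 | $(0,0)$, to $\mathsf R$ | $(2,1)$, to $\mathsf C_3$ |
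| $\mathsf C_5$ | 2 | $(0,r^2/2)$, to $\mathsf C_3$ | $(-r^2,0)$, to $\mathsf R$ |

The *dealer* of player $i$ is $j(i)=2$ if $i\ne2$, and $j(2)=1$. Put $\mathsf S_2=\mathsf C_3$ and $\mathsf S_1=\mathsf C_5$. Each player $i$ has two *prize switches*, owned by $j=j(i)$. The pairs are now the transfers to $i$ and $j$, in this order.

| Switch | Branch 0 (closed) | Branch 1 (open) |
|---|---|---|
| $\mathsf P^i_0$ | $(0,r^2/2)$, to $\mathsf S_j$ | $(r^{10},r-r^2/2)$, to $\mathsf R$ |
| $\mathsf P^i_1$ | $(0,0)$, to $\mathsf R$ | $(r^{10},r)$, to $\mathsf S_j$ |

A *configuration* gives the probability of branch 1 at each switch. We write it $x_k$ at $\mathsf C_k$ and $p^i_\lambda$ at $\mathsf P^i_\lambda$, and we call $q_2=x_3$ and $q_1=x_5$ the *signals*. A configuration is *regular* if $(x_1,\dots,x_4)$ lies on the segment joining two consecutive phases of Table 1.

On each of these segments, one of $x_1,\dots,x_4$ vanishes identically. Hence, in a regular configuration, every path reaches $\mathsf R$ without visiting a switch twice. Let $W(\mathsf X)\in\mathbb R^N$ be the expected total transfer from a switch $\mathsf X$. Let $\Delta(\mathsf X)$ be the owner's expected total transfer after branch 1 minus that after branch 0, each including the transfer of the branch itself.

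Table 1: The phases of the clock.

| Phase | $x_1x_2x_3x_4$ | $\Delta(\mathsf C_1)$ | $\Delta(\mathsf C_2)$ | $\Delta(\mathsf C_3)$ | $\Delta(\mathsf C_4)$ | Next to flip |
|---|---|---|---|---|---|---|
| 0, 8 | 0100 | $-1$ | $1$ | $-2$ | $1$ | $\mathsf C_4$ |
| 1 | 0101 | $1$ | $1$ | $-2$ | $1$ | $\mathsf C_1$ |
| 2 | 1101 | $1$ | $2-r^2$ | $-1$ | $1$ | $\mathsf C_2$ |
| 3 | 1001 | $1$ | $2-r^2$ | $1$ | $1$ | $\mathsf C_3$ |
| 4 | 1011 | $2$ | $2-2r^2$ | $1$ | $1-r^2$ | $\mathsf C_4$ |
| 5 | 1010 | $-1$ | $1-r^2$ | $1$ | $1-r^2$ | $\mathsf C_1$ |
| 6 | 0010 | $-1$ | $1$ | $1$ | $1-r^2$ | $\mathsf C_2$ |
| 7 | 0110 | $-1$ | $1$ | $-2$ | $2-r^2$ | $\mathsf C_3$ |

**Lemma C.1.** *In a regular configuration, the following hold.*

(a) *The quantities $\Delta(\mathsf C_1),\dots,\Delta(\mathsf C_4)$ are given by Table 1 and are affine between consecutive phases. Also, $\Delta(\mathsf C_5)=r^2(x_3-\tfrac12)+\mathcal O(1)$.*

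(b) *For every player $k$, $W_k(\mathsf P^i_\lambda)=r^{10}p^i_\lambda\mathbf 1\{k=i\}+\mathcal O(r^2)$.*

(c) *Let $j=j(i)$, and suppose that $q_j=q\in\{0,1\}$. Then $\Delta(\mathsf P^i_q)=-r^2+\mathcal O(r)$ and $\Delta(\mathsf P^i_{1-q})=r+\mathcal O(1)$. If moreover $p^i_q=0$, then $W_j(\mathsf P^i_q)-W_j(\mathsf P^i_{1-q})=r^2/2+\mathcal O(r)$.*

*Proof.* For $k\le4$, let $f_k$ be the transfer on branch 1 of $\mathsf C_k$, and put $\mathsf C_0=\mathsf C_4$. Then $W(\mathsf C_k)=x_k(f_k+W(\mathsf C_{k-1}))$, and $\Delta(\mathsf C_k)$ is the owner's coordinate of $f_k+W(\mathsf C_{k-1})$. Solving this recursion from an index with $x_k=0$ gives the table. The dependence on each $x_k$ is affine because no switch is visited twice.

The same recursion shows that $W(\mathsf C_3)$ is $(0,0)$ in phases 0–3, $(1,-r^2)$ in phases 4–6, and $(-2,1-r^2)$ in phase 7. This gives the formula for $\Delta(\mathsf C_5)$, as well as $W_j(\mathsf S_j)=-r^2q_j+\mathcal O(1)$ for $j=1,2$.

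Part (b) holds because all transfers other than the prize are $\mathcal O(r^2)$. For (c), up to $\mathcal O(1)$, the branches of $\mathsf P^i_0$ are worth $r^2/2-r^2q$ and $r-r^2/2$ to the dealer, and those of $\mathsf P^i_1$ are worth $0$ and $r-r^2q$. Substituting $q=0$ and $q=1$ gives the claims. ∎

## D Realization with bounded recall

We call action profiles *letters*, and we fix a total order on them. Two actions of each player are named $0$ and $1$, which gives letters $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. For each letter $b$, we fix a letter $\bar b$ that differs from $b$ in every coordinate.

### D.1 Blocks

Each *block* has a transfer and one or more possible successors.

- The *rest* block has zero transfer and is its own successor. It stands for $\mathsf R$.
- Each switch has a *corridor* of six successive blocks with zero transfer. The last one, its *choice block*, is followed by one of two *branch blocks*. A branch block carries the transfer of its branch and leads to the corridor of the destination, or to the rest block.
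- Each *ticket* $(i,\lambda)$, made of a player and a label $\lambda\in\{0,1\}$, has a *fine* block. It transfers $-r^3$ to player $i$ alone and leads to the corridor of $\mathsf P^i_\lambda$.
- The *toll* block transfers $-r^4$ to every player and leads to the fine of the current ticket. It is the successor of no block.

We add blocks with zero transfer, leading to the rest block, until there are $2^H$ blocks, where $H$ depends only on $N$. We name them bijectively by the words of $\{\mathbf 0,\mathbf 1\}^H$, the toll being named $\mathbf 0^H$.

Choose a word $w$ such that every *syllable* $w_a=w\,a\,\mathbf 0\,\mathbf 1$, with $a\in\mathcal A$, has letter frequencies within $\varepsilon/4$ of $\mu$ in $\ell_1$. Its length can be chosen in terms of $\varepsilon$ and $|\mathcal A|$ alone. Finitely many words thus serve all $\mu$, so all thresholds below are uniform in $\mu$. Set $L=H+|w|+5$.

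Let $\bar u$ be the average of $u$ over $\mathcal A$. By (FD), it is interior to the feasible set. Hence, for some $\kappa>0$ depending on $r$, the transfer $f$ of each block satisfies $\bar u+\kappa f=u(p)$ for some $p\in\Delta(\mathcal A)$. Take letters $a_1,a_2,\dots$ such that each $a$ occurs $kp(a)$ times among the first $k$, up to an error of at most $|\mathcal A|$. It suffices to always choose a letter that is furthest behind its quota. The *payload* of the block is $w_{a_1}\cdots w_{a_M}$, with the same $M$ for all blocks.

When the last letter played is $b$, the *text* of a block is

$$\bar b\cdot\text{name}\cdot\text{payload}\cdot e\cdot\mathbf 0^L.$$

The *exit letter* $e$ is $\mathbf 1$, except that in a choice block the owner may play $0$ instead. The owner's action then selects the branch. In both cases $e\ne\mathbf 0$. Before the final $\mathbf 0^L$, a text contains no run of more than $L-2$ equal letters.

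All texts have the same length $\ell$. For every large $m$, we can choose $M$ so that $4\ell\le m\le5\ell$, and $M\to\infty$ with $m$. We put $\Lambda=\kappa M$.

### D.2 Reading a history

We attach to each history a *memory*, made of a mode, a *next block* and a ticket. The modes are *root of $i$* (one for each player), *free*, *hold*, and *block*. In block mode, the prefix of a text read so far is part of the mode.

In hold mode, the only *accepted* letter is the last letter played. In block mode, a letter is accepted if it extends the prefix to a prefix of some text. The *reference letter* is the accepted letter when there is only one. It is $\mathbf 0$ inside a name, and $\mathbf 1$ at the exit of a choice block.

When a letter $a$ is read, the first applicable rule below gives the new mode.

- **(M1)** If the last $L$ letters, including $a$, are equal, the mode becomes block with empty prefix.
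- **(M2)** In hold or block mode, an accepted letter keeps that mode, and extends the prefix if there is one.
- **(M3)** In hold or block mode, any other letter leads to the root of the first player whose action differs from the reference letter.
- **(M4)** In root or free mode, the new mode is hold if the last three letters $a'',a',a$ satisfy $a'=a$ or $a''<a'>a$. Otherwise it is free.

The next block and the ticket change only at the following *writes*.

- **(W1)** When $a$ is read at the root of $i$, the next block becomes the toll and the ticket becomes $(i,\lambda)$. The *label* $\lambda$ is $0$ if $a_{j(i)}=0$, and $1$ otherwise.
- **(W2)** When an exit letter is accepted, the next block becomes the appropriate successor of the block being read. The ticket is then reset to $(1,0)$.
- **(W3)** When the last letter is repeated in block mode with empty prefix, the next block becomes the toll and the ticket becomes $(1,0)$.

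By convention, histories begin with $\mathbf 0^L$, after which the memory is that produced by (M1) and (W3).

**Lemma D.1.** *Whatever letters are played, the following hold.*

(a) *Root and free modes last for fewer than $2|\mathcal A|$ consecutive stages.*

(b) *In block mode, (M1) applies only when a text is completed or in the situation of (W3).*

(c) *For large $M$, the memory is a function of the last $4\ell$ letters.*

*Proof.* (a) A root is followed by free modes for as long as the test in (M4) fails. Meanwhile, consecutive letters differ and there is no local maximum. The letters thus strictly decrease and then strictly increase, and such a sequence has fewer than $2|\mathcal A|$ terms.

(b) Since $\bar b\ne b$, the final run of a nonempty prefix starts inside that prefix. Its length is at most $L-2$, unless it belongs to the closing $\mathbf 0^L$, which is preceded by $e\neq\mathbf 0$.

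(c) In hold mode, the last two letters satisfy $a'\ge a$. The next letter therefore passes the test in (M4) exactly when it repeats $a$. Consequently, after a step from any mode other than block, and unless (M1) applies, the mode is hold if and only if the test is passed.

Now read a common suffix after two different histories. After $L$ steps, their last $L$ letters agree. If (M1) applies later on, the modes agree from then on. If it does not apply for $\ell$ further steps, both histories have left block mode. One step later they agree on whether the mode is hold, and one more step later their modes agree. So the modes agree after at most $L+\ell+2$ steps, and writes are simultaneous afterwards.

Hold mode lasts at most $L$ stages. With (a) and (b), this shows that a write occurs within any $\ell+L+2|\mathcal A|+2$ steps. The tickets agree after one common write, and the next blocks agree after two. In total, $3\ell$ steps plus a number independent of $M$ suffice. ∎

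We give a state $s\in\mathcal A^m$ the memory of $\mathbf 0^Ls$. By (c), the memory of $s\cdot a$ follows from that of $s$ by the above rules.

### D.3 The state-action set

We define $\mathcal B$ as follows. At root and free states, all actions are allowed. Elsewhere, each player is allowed its coordinates of the accepted letters, with one restriction: at the $k$-th letter of a name, only the $k$-th letter of the name of the next block is allowed. Outside root and free states, the only freedom is thus the owner's choice at the exit of a choice block.

From a hold or block state, allowed play is deterministic until the next exit letter. We call the state *early* if this letter is the exit of the toll, and *late* otherwise. The ticket of an early state does not change until that exit.

**Lemma D.2.** *The set $\mathcal B$ has the following properties.*

(a) *Allowed play never enters a root state. After at most $2|\mathcal A|+L+\ell$ stages, it consists of complete texts of successive blocks.*

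(b) *If the dealer plays label $\lambda$ at a root of $i$, allowed play starts the toll within $2|\mathcal A|+L$ stages, with ticket $(i,\lambda)$.*

(c) *If exactly one player $k$ plays an excluded action, the next state is a root. It is a root of $k$ if the current state is early.*

*Proof.* Parts (a) and (b) follow from the rules and Lemma D.1, since allowed letters are accepted.

For (c), the letter played is not accepted. Inside a name, this is because $\mathbf 0$ and $\mathbf 1$ differ in at least two coordinates. Rule (M1) does not apply either. In hold mode, the letter differs from the previous one. In block mode, we use Lemma D.1(b) and the fact that one player cannot turn $\bar b$ into $b$. So (M3) applies. At an early state, the allowed letter is the reference letter, because the toll is named $\mathbf 0^H$. Hence the deviator is correctly identified. ∎

As $m\le5\ell$, every passage through a complete corridor is at the same state just before the exit of the choice block. We call it the *switch state* of that switch. Other states may also sit at the exit of a choice block, but only the first choice of an allowed play can be made at such a state.

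The owners' probabilities of action $1$ at the switch states form a configuration. A policy is *regular* if it lies in $\operatorname{span}(\mathcal B)$ and this configuration is regular. Under a regular policy, play from any state reaches the rest block after a number of blocks bounded in terms of $N$, and it visits each switch state at most once.

### D.4 Values and weights

Spread the transfer of each block evenly over the stages of its payload. For regular $\pi$, let $W^\pi(s)\in\mathbb R^N$ be the expected total transfer along the unstopped play from $s$. At a switch state, this is the vector $W$ of Appendix C. Let $W^\pi_k(s,\alpha)$ be the expectation of $W_k^\pi(s\cdot a)$ when player $k$ plays $\alpha$ and the others follow $\pi$.

**Lemma D.3.** *Given $r$, for all large $m$ and all $\zeta$ small enough in terms of $m$, the following hold.*

(a) *Every $\pi\in\operatorname{span}(\mathcal B)$ satisfies $\|\mu^\pi-\mu\|_1\le\varepsilon/2$.*

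(b) *There is $g\in\mathbb R^N$ such that, for all regular $\pi$ and all $k,s,\alpha$,*
$$\big|\Lambda^{-1}\big(Q^\pi_k(s,\alpha)-g_k/\zeta\big)-W_k^\pi(s,\alpha)\big|\le1/4.$$

*Proof.* In this proof, implicit constants are independent of $M$, $\zeta$ and $\pi$.

(a) The letter frequencies of a text are within $\varepsilon/4+\mathcal O(1/M)$ of $\mu$. The weights $(1-\zeta)^t$ vary by a factor $1-\mathcal O(\zeta\ell)$ across a text. By Lemma D.2(a), $\|\mu^\pi-\mu\|_1\le\varepsilon/4+\mathcal O(1/M)+\mathcal O(\zeta\ell)$.

(b) Let $g_0$ be the mean payoff per stage of a uniformly chosen syllable. The sum of $u-g_0$ over $w_a$ is $u(a)-\bar u$. Hence its sum over any $M'$ consecutive syllables of a payload with transfer $f$ is $M'\kappa f+\mathcal O(1)$.

Let $g$ be the mean payoff of the periodic play that repeats the rest block. Then $g=g_0+\mathcal O(1/\ell)$. The sum of $u-g$ over any segment of a text is therefore $\Lambda$ times the transfer of that segment, up to $\mathcal O(1)$.

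We have $V_s(\pi)-g/\zeta=\mathbb E_s^\pi\sum_t(1-\zeta)^t(u(a_t)-g)$. The periodic part of the play has partial sums $\mathcal O(1)$, so it contributes $\mathcal O(1)$ by Abel summation. The preceding part consists of $\mathcal O(1)$ stages and $\mathcal O(1)$ blocks, and removing its discounting costs $\mathcal O(\zeta\ell^2)$. Thus

$$V_s(\pi)-g/\zeta=\Lambda W^\pi(s)+\mathcal O(1)+\mathcal O(\zeta\ell^2).$$

The same estimate follows for $Q^\pi_k(s,\alpha)$, with $W^\pi_k(s,\alpha)$ on the right. It remains to take $\zeta\le\ell^{-2}$ and $\Lambda=\kappa M$ large. ∎

**Lemma D.4.** *There is $c\in(0,1)$, independent of $r$, $m$ and $\zeta$, with the following property. For $\zeta$ small enough in terms of $m$, there are numbers $\bar\omega(s)>0$ such that every regular policy satisfies $\omega^\pi(s)\ge c\,\bar\omega(s)$ at all states, and $\omega^\pi(s)\le\bar\omega(s)$ at root, early and switch states.*

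*Proof.* If $\omega^\pi\equiv1$, take $\bar\omega\equiv1$. Let now $\omega^\pi=d^\pi_\rho$, and put $\nu_0=\min_a\nu(a)$.

A switch state is visited at most once, and we set $\bar\omega=1$ there. With probability at least $\nu_0^{L+1+H}$, the initial state ends with $\mathbf 0^L\bar{\mathbf 0}$ followed by the name of the first block of its corridor. Play then reaches the switch state within $6\ell$ stages. Its weight is thus at least $\nu_0^{L+1+H}/2$ for small $\zeta$.

For an early state $s$, let $G(s',s)$ be the discounted number of visits to $s$ from a hold or block state $s'$. Allowed play meets no early state after its first exit letter, so $G(s',s)$ does not depend on $\pi$. Put $d_0(s)=\sum_{s'}\rho(s')G(s',s)$, so that $0<d_0(s)\le d^\pi_\rho(s)$.

The event $s_t=s'$ fixes the last $m-t$ letters of $s_0$, so its probability is at most $\nu_0^{-t}\rho(s')$. By Lemma D.1(a), the first hold or block state of the play is therefore $s'$ with probability at most $C\rho(s')$, where $C=2|\mathcal A|\nu_0^{-2|\mathcal A|}$. Hence $d^\pi_\rho(s)\le Cd_0(s)$, and we set $\bar\omega(s)=Cd_0(s)$.

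At all other states, we set $\bar\omega=\rho$. We always have $d^\pi_\rho\ge\rho$, with equality at roots by Lemma D.2(a). We may thus take $c=\min\{1/C,\nu_0^{L+1+H}/2\}$. ∎

## E Omitted proofs from Section 4

### E.1 Incentives to comply

The *lead* of $\beta$ over $\alpha$, for player $k$ at state $s$, is $(y^s_{k\beta}-y^s_{k\alpha})/(\Lambda\bar\omega(s))$. By Lemmas D.3 and D.4, for regular $\pi$, the field $v(\pi)$ changes this lead at the rate

$$\theta\,\big(W^\pi_k(s,\beta)-W^\pi_k(s,\alpha)+\epsilon\big),\qquad|\epsilon|\le1/2,\quad\theta\ge c, \tag{E.1}$$

where $\theta\le1$ at root, early and switch states. By convexity, a bound on this rate that holds for all greedy policies also holds along (4).

We track the following leads.

- At the switch states of $\mathsf C_k$ and $\mathsf P^i_\lambda$, the owner's leads of $1$ over $0$ are denoted by $z_k$ and $\xi^i_\lambda$.
- A *root lead* $\chi$ is a lead of action $0$ over another action, for the dealer $j(i)$ at a root of $i$. It favors label 0 if positive, and label 1 if negative.
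- A *compliance lead* is a lead of an allowed action over an excluded one. It is *critical* if the state is early and the player is the one named on its ticket. Otherwise it is *ordinary*.

By Lemma D.2(b), the difference of $W$-values in (E.1) for a root lead is $W_j(\mathsf P^i_0)-W_j(\mathsf P^i_1)$, where $j=j(i)$.

A regular policy is *safe* if, at every root of every player $i$, the dealer uses only labels $\lambda$ with $p^i_\lambda=0$.

**Lemma E.1.** *Let $r$ be large. Under a safe policy, ordinary compliance leads increase at rate at least $2$. A critical lead with ticket $(i,\lambda)$ changes at rate at least $c\,r^{10}p^i_\lambda-\mathcal O(r^2)$.*

*Proof.* By safety and Lemma C.1(b), a root of $i$ is worth $-r^4-r^3\mathbf 1\{k=i\}+\mathcal O(r^2)$ to player $k$. By Lemma D.2(c), an excluded action is thus worth at most $-r^4+\mathcal O(r^2)$ at a late state, and at most $-r^4-r^3+\mathcal O(r^2)$ at an early one.

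At a late state, an allowed action is worth at least $-r^3-\mathcal O(r^2)$, as no toll and at most one fine remain to be paid. At an early state with ticket $(i,\lambda)$, its worth to player $k$ is at least

$$-r^4+\mathbf 1\{k=i\}\big(r^{10}p^i_\lambda-r^3\big)-\mathcal O(r^2).$$

The difference is therefore at least $r^3-\mathcal O(r^2)$ for ordinary leads, and at least $r^{10}p^i_\lambda-\mathcal O(r^2)$ for critical ones. We conclude by (E.1). ∎

### E.2 One cycle of the greedy dynamics

*Proof of Proposition 1.* The bound on $\mu^\pi$ is Lemma D.3(a). To verify Definition 2, let $K$ be the set of scores satisfying the following conditions.

- **(K1)** The quantities $-z_1$, $z_2$, $-z_3$, $-z_5/r^2$, and all $-\xi^i_0/r^2$, $\xi^i_1/r$ and $\chi/r^2$, lie in $[c/4,3]$.
- **(K2)** $z_4\in[-3,-1]$.
- **(K3)** Ordinary compliance leads are at least $1$, and critical ones are at least $r^7$.
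- **(K4)** $\|y\|_\infty\le\bar M$.

Conditions (K1) and (K2) concern linearly independent differences between allowed actions, and (K3) is met by lowering the excluded scores. Some point thus satisfies (K1)–(K3) strictly. We take $\bar M$ larger than its norm and than $M_v$. Then $K$ is compact with nonempty interior.

Fix a greedy trajectory with $y(1)\in K$. Steps 1 and 2 describe it up to a time $t^*$, for as long as the compliance leads stay positive, which places all greedy policies in $\operatorname{span}(\mathcal B)$. Step 3 shows that these leads remain at least $1$ throughout this description. By continuity, it is therefore valid on all of $[1,t^*]$.

*Step 1: The clock.* At time $1$, the signs of $z_1,\dots,z_4$ give phase 0. In each phase, Table 1 and (E.1) show that three of these leads move away from zero, while the lead of the next switch to flip moves toward zero.

When that lead vanishes, the other three are nonzero. Near this time, the greedy policies thus lie on the segment leading to the next phase. The rate of the vanishing lead has the same strict sign on the whole segment, so it crosses zero and the next phase begins. In particular, all greedy policies are regular.

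Let $\tau_k$ be the time at which phase $k$ begins, with $\tau_0=1$. Each row below follows from (K1), (K2), Table 1 and the preceding rows.

| Phase $k$ | Shrinking lead | Order of its size at $\tau_k$ | Order of its speed | Order of the duration |
|---|---|---|---|---|
| 0 | $z_4$ | $1$ | $1$ | $1$ |
| 1 | $z_1$ | $1$ | $1$ | $1$ |
| 2 | $z_2$ | $1$ | $r^2$ | $r^{-2}$ |
| 3 | $z_3$ | $1$ | $1$ | $1$ |
| 4 | $z_4$ | $\tau_4-\tau_1\asymp1$ | $r^2$ | $r^{-2}$ |
| 5 | $z_1$ | $\tau_5-\tau_2\asymp1$ | $1$ | $1$ |
| 6 | $z_2$ | $r^2(\tau_6-\tau_3)\asymp r^2$ | $1$ | $r^2$ |
| 7 | $z_3$ | $\tau_7-\tau_4\asymp r^2$ | $1$ | $r^2$ |

Thus $\tau_4\asymp1$, $\tau_8\asymp r^2$, and $-z_4(\tau_8)\asymp r^2(\tau_8-\tau_5)\asymp r^4$. During phase 8, the quantity $z_4(t)+2t$ increases at a rate of order $1$. For large $r$, it therefore vanishes at a time

$$t^*\asymp r^4,$$

which lies in phase 8 since $z_4(t^*)=-2t^*<0$.

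The signal $q_2=x_3$ equals $1$ between $\tau_4$ and $\tau_8$, and $0$ before and after. By Lemma C.1(a), $z_5$ rises while $x_3=1$ and falls while $x_3=0$, at a speed of order $r^2$. It thus changes sign once at a time of order $1$, and once at a time of order $r^2$.

So, for each $j\in\{1,2\}$, there are times $t'\asymp1$ and $t''\asymp r^2$ such that

$$q_j=0\text{ on }[1,t'),\qquad q_j=1\text{ on }(t',t''),\qquad q_j=0\text{ on }(t'',t^*]. \tag{E.2}$$

*Step 2: The dealer.* Fix a player $i$, take $j=j(i)$ in (E.2), and drop the index $i$. On $[1,t']$, Lemma C.1(c) shows that $\xi_0$ falls, while $\xi_1$ and the root leads rise. The dealer thus uses label 0, and $\mathsf P_0$ is closed. Moreover, the following statement holds for $\tau=t'$ and $q=1$:

$$-\xi_{1-q}(\tau)\asymp r^2\tau,\qquad\xi_q(\tau)\asymp r\tau,\qquad\text{all root leads favor label }1-q\text{ by }\asymp r^2\tau. \tag{E.3}$$

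Suppose that (E.3) holds, and that the signal equals $q$ from $\tau$ until a time $\tau^+\asymp r^2\tau$. By Lemma C.1(b) and (c), for large $r$, three events occur in the following order.

1. *The switch $\mathsf P_q$ closes.* The lead $\xi_q$ falls at a speed of order $r^2$, so it is negative from time $\tau+\mathcal O(\tau/r)$ on. Root leads have speed $\mathcal O(r^2)$. Until then they move by $\mathcal O(r\tau)$ only, and they keep their signs.
2. *The dealer changes label.* Once $\mathsf P_q$ is closed, all root leads move toward label $q$ at a speed of order $r^2$. They all favor it from time $\mathcal O(\tau)$ on.
3. *The switch $\mathsf P_{1-q}$ opens.* The lead $\xi_{1-q}$ rises at a speed of order $r$. It is negative until a time of order $r\tau$, and positive from then until $\tau^+$.

At every time in $[\tau,\tau^+]$, the labels used by a greedy policy therefore have closed switches. The switch $\mathsf P_{1-q}$ is open for a duration of order $r^2\tau$. Finally, the same speeds show that (E.3) holds at $\tau^+$, with $q$ replaced by $1-q$.

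We apply this argument to $[t',t'']$, and then to $[t'',t^*]$. It follows that all greedy policies are safe on $[1,t^*]$, and that each prize switch is open for a duration of order at least $r^2$.

*Step 3: Compliance.* By Lemma E.1, an ordinary lead is at least $1+2(t-1)$ at time $t$. It thus stays at least $1$, and it exceeds $t^*$ at time $t^*$.

A critical lead is at least $r^7-\mathcal O(r^2t^*)=r^7-\mathcal O(r^6)\ge1$ throughout $[1,t^*]$. While the switch of its ticket is open, it gains an amount of order at least $r^{10}\cdot r^2$. As $r^7t^*\asymp r^{11}$, it exceeds $r^7t^*$ at time $t^*$ for large $r$. In particular, $\operatorname{gap}(y(t))>0$ on $[1,t^*]$.

*Step 4: Return.* We check that $y(t^*)/t^*$ satisfies each constraint strictly. For (K2), we have $z_4(t^*)/t^*=-2$. Condition (K3) was established in Step 3. For (K4), we have $\|y(t^*)\|_\infty\le\bar M+M_v(t^*-1)<\bar Mt^*$.

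It remains to treat (K1). From some time of order $r^2$ until $t^*$, the clock is in phase 8, both signals are $0$, and all switches $\mathsf P^i_0$ are closed. At the start of this interval, each quantity in (K1) is $\mathcal O(r^3)$. On the interval, each of them increases at a rate in $[c/3,5/2]$, by Lemma C.1 and (E.1). Since $t^*\asymp r^4$, its final value divided by $t^*$ is within $\mathcal O(1/r)$ of $[c/3,5/2]$. It thus lies in $(c/4,3)$ for large $r$. ∎

### E.3 The folk theorem and its corollaries

*Proof of Theorem 1.* The set $\mathcal B$ of Proposition 1 is selectable by Theorem 2. The map $\pi\mapsto\mu^\pi$ is uniformly continuous. After decreasing $\eta$, we thus have $\|\mu^\pi-\mu\|_1\le\varepsilon$ within distance $\eta$ of $\operatorname{span}(\mathcal B)$. The bound on payoffs follows from $|u_i|\le1$. ∎

*Proof of Corollary 1.* By playing a maximizer in the definition of $\underline u_i$ at every state, player $i$ obtains a normalized payoff of at least $\underline u_i$ against any policies of the others. On $\operatorname{span}(\mathcal B)$, and whenever (3) holds, its payoff is at most $\underline u_i-\epsilon_0$. So this deviation gains at least $\epsilon_0$, and the span contains no Nash policy. Finally, the span of every Q-club set contains a Nash policy [1, Proposition 1]. ∎

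*Proof of Corollary 2.* Adding a constant to all the scores of one player at one state does not affect the policy process, so we work modulo such shifts. The sequences obtained by dropping the first episode still satisfy Assumption 1. Let $\mathcal D=\bigcup_{T\ge T_0}T\operatorname{int}K$ be the corresponding domain in the proof of Theorem 1. By the Markov property, it suffices to show that $Y_2\in\mathcal D$, modulo shifts, with positive probability.

The policy $\widehat\pi=\widehat\pi_1$ has full support, so every finite play has positive probability of being the first episode. For any policy $\pi$ with full support, the unstopped chain on $\mathcal A^m$ is irreducible. Let $\varpi^\pi$ be its stationary law, and let $g_i^\pi>0$ be the long-run average payoff of player $i$. By the ergodic theorem, there is an infinite play in which each pair $(s,a)$ has frequency $\varpi^\pi(s)\pi(a\mid s)$.

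Suppose that the first episode consists of the first $J$ stages of this play. The inner sum in (2) is then $(J-t)g_i^\pi+o(J)$, uniformly in $t$. Summing over the visits to $(s,\alpha)$ gives

$$\widehat v^s_{i\alpha,1}=\frac{J^2}2\,g_i^\pi\,\varpi^\pi(s)\,\frac{\pi_i(\alpha\mid s)}{\widehat\pi_i(\alpha\mid s)}+o(J^2).$$

Modulo shifts, $2Y_2/(\gamma_1J^2)$ therefore converges, as $J\to\infty$, to the vector

$$\Phi^s_{i\alpha}(\pi)=g_i^\pi\,\varpi^\pi(s)\Big(\frac{\pi_i(\alpha\mid s)}{\widehat\pi_i(\alpha\mid s)}-1\Big).$$

The map $\Phi$ is smooth and vanishes at $\widehat\pi$. It takes values in the subspace $\{y:\sum_\alpha\widehat\pi_i(\alpha\mid s)y^s_{i\alpha}=0\text{ for all }i,s\}$, which is a complement of the shifts. Its derivative at $\widehat\pi$ rescales the coordinates by positive factors, and it maps the tangent space of $\Pi$ onto this subspace.

By the inverse function theorem, the image of $\Phi$ contains a neighborhood of zero in the subspace. We can thus choose $\pi$ so that, modulo shifts, $\Phi(\pi)$ is a positive multiple of a point of $\operatorname{int}K$. For this $\pi$ and large $J$, we obtain $Y_2\in\mathcal D$ modulo shifts. ∎
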